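\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\EFF}{\textup{\textbf{E}}}
\newcommand{\SWU}{\textup{\textbf{SWU}}}
\newcommand{\MBU}{\textup{\textbf{MBU}}$^-$}
\newcommand{\IUM}{\textup{\textbf{IUM}}$^+$}
\newcommand{\MAR}{\textup{\textbf{M}}}
\newcommand{\MF}{\textup{\textbf{M}}$_F$}

\begin{document}

\title{\bf How far inter-unions marginality can be weakened:\\ sharp bounds for an axiomatization of the Owen value}
\author{Claude}
\date{Autonomous unpublished manuscript}
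\maketitle \baselineskip 17pt

\begin{abstract}
He, Shan and Zhou characterized the Owen value by efficiency, symmetry within unions, equal payoffs for highly mutually dependent unions, and a marginality axiom under which payoffs depend only on inter-unions marginal contributions. We determine how many other marginal contributions this last axiom can admit. For $n$ players in unions of sizes $b_1,\dots,b_m$, the characterization fails unless at least
\[
\textstyle\sum_p(b_p-1)2^{n-b_p}-\prod_p(2^{b_p}-1)+\prod_p(2^{b_p}-b_p)
\]
marginal contributions are excluded. If no union is a singleton, this bound is attained, with no additivity or continuity assumption on the value. Under the same condition we find an explicit optimal axiom among those that treat the members of each union alike. For two unions, a cycle criterion identifies all the axioms that work. Examples show that the bound need not be attained when there are singletons, and that with three or more unions uniqueness among additive values does not imply uniqueness.

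\bigskip
\noindent {\bf Keywords}: TU-game; coalition structure; Owen value; marginality; highly mutually dependent unions; circulation

\medskip
\noindent {\bf AMS (2000) subject classification:} 91A12

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction}\label{section1}

Players often enter a bargaining situation already grouped into firms, parties or alliances. A cooperative game with coalition structure, or CS-game, records these groups as a partition of the players into unions \citep{AD}. The standard extension of the Shapley value \citep{Shapley} to such games is due to \cite{Owen}, whose axioms include additivity. \cite{KY} replaced additivity and the null player property by the marginality axiom of \cite{Young}, and \cite{Casajus} gave another characterization without additivity.

\cite{HSZ} changed the axioms of \cite{KY} in two opposite directions. They require equal total payoffs for two unions only when the unions are highly mutually dependent. In return they strengthen marginality to super inter-unions marginality: a player's payoff may depend only on her marginal contributions to coalitions that split no union other than her own. Some strengthening is needed. If all unions have the same size, then the Shapley value satisfies marginality and their other three axioms (compare their Remark 1). But the strengthening they use is large. With $m$ unions of size $b$, it keeps only a fraction $2^{-(m-1)(b-1)}$ of all marginal contributions.

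We ask how much of it is necessary. For a family $F$ of marginal contributions, $F$-marginality says that a player's payoff depends only on her contributions in $F$. We call $F$ sufficient if the characterization of \cite{HSZ} remains true with this axiom. There are three main results.

Firstly, every sufficient family omits at least
\begin{equation}\label{eq:D}
D=\sum_{p=1}^m(b_p-1)2^{n-b_p}-\prod_{p=1}^m(2^{b_p}-1)+\prod_{p=1}^m(2^{b_p}-b_p)
\end{equation}
marginal contributions, where $b_1,\dots,b_m$ are the sizes of the unions and $n$ is their sum. If no union is a singleton, some sufficient family omits exactly $D$ (Theorem \ref{thm1}). For two unions of ten players, super inter-unions marginality omits all but $20{,}480$ of the $10{,}485{,}760$ marginal contributions, while $D=99$.

The number $D$ is small because the other axioms spread the effect of each omission. So, secondly, we consider anonymous families. These admit or omit marginal contributions according to their type, which consists of the player's union and the number of members that each union has in the coalition. A sufficient anonymous family contains at most
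\begin{equation}\label{eq:K}
K=\prod_{p=1}^m b_p-1+\sum_{p=1}^m\prod_{q\ne p}(b_q+1)
\end{equation}
types. If no union is a singleton, an explicit family attains this bound (Theorem \ref{thm2}). For $m\ge2$ unions of size $b\ge2$, the largest fraction of marginal contributions in a sufficient anonymous family is $1/m+2^{-b}$ up to an absolute constant factor (Corollary \ref{cor1}).

Finally, for two unions of any sizes we describe all sufficient families (Theorem \ref{thm3}). We know of no earlier bounds of this kind.

The impossibility statements use the known description of linear efficient marginalist values by flows \citep{Weber,ADE,ARS}. The harder task is to attain the bounds, because nonlinear values must be ruled out, and they can survive when all linear competitors have been eliminated (Remark \ref{rem2}). The main tool is Lemma \ref{lem3}: under efficiency, symmetry within unions and marginality, every deviation from the Owen value uses exactly the same marginal contributions as some linear deviation. We also borrow the induction of \cite{Young}, a symmetrization in the spirit of \cite{Pinter}, and the device of \cite{HSZ} of making whole unions necessary. Obtaining additivity from efficiency and marginality, as we do in Lemma \ref{lem4}, is also the subject of \cite{Kh}, under different assumptions; her results are not used here.

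Section \ref{section2} fixes notation. Section \ref{section3} introduces the axioms, proves the theorems and examines their assumptions. Section \ref{section4} lists what remains open.

\section{Preliminaries}\label{section2}
\subsection{TU-games}

Fix a set $N$ of $n$ players. We write $S-i$ and $S+i$ for $S\setminus\{i\}$ and $S\cup\{i\}$. A \emph{TU-game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and a \emph{value} $\varphi$ assigns a vector $\varphi(v)\in\mathbb R^N$ to every TU-game. It is convenient to use the space $V$ of all functions $2^N\to\mathbb R$. We call its elements games too, and put $\varphi(v)=\varphi(v-v(\emptyset))$.

Let $\delta_S\in V$ be equal to $1$ at $S$ and to $0$ elsewhere. Let $u_T$ be equal to $1$ at the supersets of $T$ and to $0$ elsewhere. The coefficients in $v=\sum_{T\subseteq N}\lambda_T(v)u_T$ are the \emph{Harsanyi dividends} of $v$. A permutation $\pi$ of $N$ acts on $V$ by $(\pi v)(\pi S)=v(S)$.

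Define the linear operator $\Delta_i$ on $V$ by $\Delta_iv(S)=v(S)-v(S-i)$. For $i\in S$ this number is a \emph{marginal contribution} of $i$, and we call the pair $(i,S)$ its \emph{position}. The set $\Omega$ of positions has $n2^{n-1}$ elements. The operators $\Delta_i$ commute and are idempotent, and their product over $i\in C$ is
\begin{equation}\label{eq:div}
\Delta_Cv=\sum_{T\supseteq C}\lambda_T(v)u_T .
\end{equation}

Player $i$ is \emph{null} in $v$ if $\Delta_iv=0$, and \emph{necessary} if $v(S)=0$ whenever $i\notin S$. Players $i$ and $j$ are \emph{symmetric} if their transposition fixes $v$. They are \emph{mutually dependent} \citep{NR} if $v(S+i)=v(S+j)=v(S)$ for all $S\subseteq N\setminus\{i,j\}$; equivalently, $\lambda_T(v)=0$ whenever $T$ contains exactly one of them. Necessary players are mutually dependent, and hence symmetric.

\subsection{CS-games and the Owen value}

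Throughout, a \emph{coalition structure} $\mathcal B=\{B_1,\dots,B_m\}$ with $m\ge2$ is fixed and suppressed from the notation. It is a partition of $N$ into \emph{unions}. Put $M=\{1,\dots,m\}$ and $b_p=|B_p|$, and let $B(i)$ be the union of player $i$. A coalition is \emph{whole} if it has the form $Q(R)=\bigcup_{r\in R}B_r$ with $R\subseteq M$. The \emph{Owen value} of $i\in B_p$ is
\begin{equation}\label{eq:owen}
Ow_i(v)=\sum_{R\subseteq M-p}\ \sum_{X\subseteq B_p:\,i\in X}\frac{|R|!\,(m-|R|-1)!}{m!}\,\frac{(|X|-1)!\,(b_p-|X|)!}{b_p!}\,\Delta_iv(Q(R)\cup X).
\end{equation}
The positions that occur in (\ref{eq:owen}) form the family
\[
F_0=\{(i,S)\in\Omega:\ S\setminus B(i)\text{ is whole}\}
\]
of \emph{inter-unions} positions.

Two distinct unions are \emph{highly mutually dependent} in $v$ if each member of one is mutually dependent with each member of the other \citep{HSZ}. The description by dividends gives the following.

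\begin{observation}\label{ob1}
If $B_p$ and $B_q$ are highly mutually dependent in $v$, then every $T$ with $\lambda_T(v)\neq0$ either contains $B_p\cup B_q$ or is disjoint from it.
\end{observation}

We use the following axioms.

{\em Efficiency} (\EFF). $\sum_{i\in N}\varphi_i(v)=v(N)-v(\emptyset)$.

{\em Symmetry within unions} (\SWU). If $i,j\in B_p$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

{\em Weak mutually dependent between unions} (\MBU). If $B_p$ and $B_q$ are highly mutually dependent in $v$, then $\sum_{i\in B_p}\varphi_i(v)=\sum_{i\in B_q}\varphi_i(v)$.

{\em Marginality} (\MAR). If $\Delta_iv=\Delta_iw$, then $\varphi_i(v)=\varphi_i(w)$.

{\em Super inter-unions marginality} (\IUM). If $\Delta_iv(S)=\Delta_iw(S)$ for all $S$ with $(i,S)\in F_0$, then $\varphi_i(v)=\varphi_i(w)$.

A map $f$ between vector spaces is \emph{additive} if $f(v+w)=f(v)+f(w)$. A value has the \emph{null player property} if it gives zero to null players.

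\begin{theoremA}[{\citealp[Theorem 2]{HSZ}}]
A value satisfies \EFF, \SWU, \MBU\ and \IUM\ if and only if it is the Owen value.
\end{theoremA}

None of these axioms compares different coalition structures, so Theorem A holds for each fixed $\mathcal B$.

\section{Optimal axiomatizations of the Owen value}\label{section3}

\subsection{Some new axioms}

Each family $F\subseteq\Omega$ defines an axiom.

{\em $F$-marginality} (\MF). For every player $i$, if $\Delta_iv(S)=\Delta_iw(S)$ for all $S$ with $(i,S)\in F$, then $\varphi_i(v)=\varphi_i(w)$.

The axiom declares the contributions outside $F$ irrelevant, so it becomes weaker as $F$ grows. It is \IUM\ for $F=F_0$ and \MAR\ for $F=\Omega$. We call $F$ \emph{sufficient} if the Owen value is the unique value satisfying \EFF, \SWU, \MBU\ and \MF. By (\ref{eq:owen}), the Owen value satisfies \MF\ exactly when $F\supseteq F_0$. Thus every sufficient family contains $F_0$, and for such families only uniqueness is in question.

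A position $(i,S)$ is \emph{completing} if $B(i)\subseteq S$. Let $F_1$ consist of $F_0$ and all completing positions.

The \emph{profile} of a coalition $S$ is the vector $(|S\cap B_p|)_{p\in M}$. The profiles are the vertices of the \emph{grid} $\Gamma=\prod_p\{0,\dots,b_p\}$. Its edges are the pairs $(s-\varepsilon_p,s)$, where $\varepsilon_p$ is the $p$th unit vector; such an edge has \emph{direction} $p$ and \emph{head} $s$. The \emph{type} of a position $(i,S)$ with $i\in B_p$ is the edge of direction $p$ whose head is the profile of $S$. A family is \emph{anonymous} if membership in it depends only on the type, and we then regard it as a set of edges. For example, $F_0$ consists of the edges that run along the one-dimensional faces of the box $\prod_p[0,b_p]$. An edge $(s-\varepsilon_p,s)$ is completing if $s_p=b_p$.

\subsection{Transfer rules and circulations}

A \emph{transfer rule} is a map $\psi:V\to\mathbb R^N$ that satisfies \SWU, \MAR\ and $\sum_i\psi_i=0$. We write $\Psi_p=\sum_{i\in B_p}\psi_i$. The \emph{support} $\supp\psi$ is the set of positions $(i,S)$ such that $\psi_i(v+t\delta_S)\ne\psi_i(v)$ for some $v\in V$ and $t\in\mathbb R$.

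For $i\in S$, adding $t\delta_S$ changes the marginal contribution of $i$ at $S$ by $t$ and leaves her other contributions unchanged. Hence $\psi$ satisfies \MF\ if and only if $\supp\psi\subseteq F$. Taking $\psi=\varphi-Ow$ gives the following.

\begin{observation}\label{ob2}
A family $F\supseteq F_0$ is sufficient if and only if $\psi=0$ is the only transfer rule that satisfies \MBU\ and has support in $F$.
\end{observation}

Part (i) of the first lemma is a closed form of Young's induction.

\begin{lemma}\label{lem1}
{\rm(i)} Let $J\subseteq N$, and let $g_i:V\to\mathbb R$ be given for $i\in J$. Suppose that $g_i(v)$ depends only on $\Delta_iv$, and that $g_i(v)=g_j(v)$ whenever $i,j\in J$ are symmetric in $v$. Then, with $g=\sum_{j\in J}g_j$,
\begin{equation}\label{eq:young}
g_i(v)=\sum_{C\subseteq J:\,i\in C}\frac{(-1)^{|C|-1}}{|C|}\,g(\Delta_Cv).
\end{equation}

{\rm(ii)} If $\psi$ is a transfer rule, $i\in B_p$ and $\pi$ is a permutation of $B_p$, then $\psi_{\pi(i)}(\pi v)=\psi_i(v)$.
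\end{lemma}

\begin{proof}
(i) For $\emptyset\ne C\subseteq J$, the members of $C$ are necessary in $\Delta_Cv$. Let $a_C$ be the common value of $g_j(\Delta_Cv)$ for $j\in C$. For $j\in J\setminus C$ we have $g_j(\Delta_Cv)=g_j(\Delta_{C+j}v)=a_{C+j}$. Thus
\[
g(\Delta_Cv)=|C|a_C+\sum_{j\in J\setminus C}a_{C+j}.
\]
Substitute this into the right side of (\ref{eq:young}). If $i\in C$ and $|C|\ge2$, the coefficient of $a_C$ is $(-1)^{|C|-1}+(-1)^{|C|-2}=0$. What remains is $a_{\{i\}}=g_i(v)$.

(ii) Let $\tau$ transpose $i$ and $j\in B_p$, and put $w=\Delta_iv+\tau\Delta_iv-\Delta_i\Delta_jv$. By (\ref{eq:div}), $\tau w=w$, $\Delta_iw=\Delta_iv$ and $\Delta_jw=\Delta_j(\tau v)$. So $\psi_i(v)=\psi_i(w)=\psi_j(w)=\psi_j(\tau v)$. A transposition $(j\,k)$ that fixes $i$ equals $(k\,i)(j\,k)(i\,j)$, and the case just proved applies three times along $i\mapsto j\mapsto k\mapsto i$. The claim therefore holds for all transpositions and all $i\in B_p$, and hence for all permutations.
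\end{proof}

A \emph{circulation} is a function $c:\Omega\to\mathbb R$ with the following two properties.
\begin{itemize}
\item[(C1)] For $i\in B_p$, the number $c(i,S)$ depends only on $p$, $|S\cap B_p|$ and $S\setminus B_p$.
\item[(C2)] $\sum_{i\in S}c(i,S)=\sum_{j\notin S}c(j,S+j)$ for every $S\subseteq N$.
\end{itemize}
It is \emph{balanced} if, in addition,
\begin{itemize}
\item[(C3)] $b_p\,c(i,S)=b_q\,c(j,S)$ whenever $i\in B_p$, $j\in B_q$ and $B_p\cup B_q\subseteq S$.
\end{itemize}
Its support is the set of positions at which it is nonzero.

\begin{lemma}\label{lem2}
{\rm(i)} If $c$ is a circulation, then $\psi^c_i(v)=\sum_{S\ni i}c(i,S)\Delta_iv(S)$ defines a linear transfer rule with support $\supp c$. If $c$ is balanced, then $\psi^c$ satisfies \MBU.

{\rm(ii)} If $\psi\neq0$ is an additive transfer rule satisfying \MBU, then $\supp\psi$ contains the support of a nonzero balanced circulation.

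{\rm(iii)} A balanced circulation with support in $F_0$ is zero.
\end{lemma}

\begin{proof}
(i) Property (C1) gives \SWU, and (C2) says that the coefficient of each $v(S)$ in $\sum_i\psi_i^c(v)$ is zero. Marginality and the support are clear. Let $B_p$ and $B_q$ be highly mutually dependent in $v$, and let $i\in U=B_p\cup B_q$. By Observation \ref{ob1}, $\Delta_iv(S)$ equals $v(S)-v(S\setminus U)$ if $U\subseteq S$ and is zero otherwise. So (C3) gives \MBU.

(ii) By additivity, there is a real $t$ such that $\psi(t\delta_S)\ne0$ for some $S$. Put $c(i,S)=\psi_i(t\delta_S)$ for all $(i,S)\in\Omega$. Since $\psi(0)=0$, we have $\supp c\subseteq\supp\psi$. For $j\notin S$, marginality gives $\psi_j(t\delta_S)=\psi_j(-t\delta_{S+j})=-c(j,S+j)$. Hence $c\neq0$ and (C2) holds. Lemma \ref{lem1}(ii) gives (C1). All members of $S$ are necessary in $t\delta_S$, so \MBU\ gives (C3).

(iii) Apply Theorem A to $Ow+\psi^c$.
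\end{proof}

The next lemma makes no regularity assumption on $\psi$.

\begin{lemma}\label{lem3}
For every transfer rule $\psi$ there is a circulation $c$ with $\supp c=\supp\psi$.
\end{lemma}

\begin{proof}
Fix $(i_0,S_0)\in\supp\psi$. It suffices to find a circulation with $c(i_0,S_0)\neq0$ and $\supp c\subseteq\supp\psi$, since a generic linear combination of these circulations then has the required support.

For $i\in N$ and $S\subseteq N$, define functions on $V\times\mathbb R$ by
\[
g_i^S(v,t)=\psi_i(v+t\delta_S)-\psi_i(v),\qquad
\alpha_p^S=\sum_{i\in B_p\cap S}g_i^S,\qquad
\beta_p^S=\sum_{i\in B_p\setminus S}g_i^S .
\]
Since $\sum_i\psi_i=0$,
\begin{equation}\label{eq:zero}
\sum_{p\in M}(\alpha_p^S+\beta_p^S)=0 .
\end{equation}
Let $\mathcal A_p$ be the algebra of linear operators on functions $f:V\times\mathbb R\to\mathbb R$ generated by the substitutions that send $f$ to
\[
f(\Delta_iv,t)\ \ (i\in B_p),\qquad f(\pi^{-1}v,t)\ \ (\pi\text{ a permutation of }B_p),\qquad f(v,-t).
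\]
Denote the second substitution by $U_\pi$. For $p\ne q$, every element of $\mathcal A_p$ commutes with every element of $\mathcal A_q$, because the generators do. We have three facts about players $i\in B_p$.
\begin{itemize}
\item[(a)] $U_\pi g_i^S=g_{\pi(i)}^{\pi S}$, by Lemma \ref{lem1}(ii). Hence $U_\pi\alpha_p^S=\alpha_p^{\pi S}$ and $U_\pi\beta_p^S=\beta_p^{\pi S}$.
\item[(b)] If $i\in S$, then $g_i^{S-i}(v,t)=g_i^S(v,-t)$, because $\Delta_i\delta_{S-i}=-\Delta_i\delta_S$.
\item[(c)] If $i\in S$, then $g_i^S$ is obtained from $\alpha_p^S$ by an operator in $\mathcal A_p$ that depends only on $i$ and $S\cap B_p$. If $i\notin S$, the same is true with $\beta_p^S$ in place of $\alpha_p^S$.
\end{itemize}
For (c), apply Lemma \ref{lem1}(i) for each $t$, with $J=B_p\cap S$ or $J=B_p\setminus S$. This is allowed because any two members of $J$ are symmetric in $\delta_S$.

Fix $p$. Choose a chain $\emptyset=X_0\subset X_1\subset\dots\subset X_{b_p}=B_p$ with $|X_k|=k$ that contains $S_0\cap B_p$, say as $X_{k_0}$. For $1\le k\le b_p$ there are $T_k,T_k'\in\mathcal A_p$ such that
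\[
T_k\,\alpha_p^{X_k\cup A}=\beta_p^{X_{k-1}\cup A},\qquad
T_k'\,\beta_p^{X_{k-1}\cup A}=\alpha_p^{X_k\cup A}\qquad\text{for all }A\subseteq N\setminus B_p .
\]
Indeed, let $X_k=X_{k-1}+i$. Starting from either sum, extract the term of player $i$ by (c) and turn it into her term in the other sum by (b). Then obtain the remaining terms of that sum by transpositions, using (a), and add them. None of these operators depends on $A$.

Let $\theta_{k_0}$ be the identity, and define recursively
\[
\theta_k=-\frac{k}{b_p-k+1}\,\theta_{k-1}T_k\quad(k>k_0),\qquad
\theta_{k-1}=-\frac{b_p-k+1}{k}\,\theta_kT_k'\quad(k\le k_0).
\]
Then, for all $1\le k\le b_p$ and $A\subseteq N\setminus B_p$,
\begin{equation}\label{eq:theta}
\frac1k\,\theta_k\alpha_p^{X_k\cup A}=-\frac1{b_p-k+1}\,\theta_{k-1}\beta_p^{X_{k-1}\cup A}.
\end{equation}
For $X\subseteq B_p$ with $|X|=k$, choose a permutation $\pi$ of $B_p$ with $\pi X=X_k$, taking the identity if $X=X_k$. Put $\Theta_p(X)=\theta_kU_\pi$.

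Do this for every $p$, and let $\Theta(S)=\prod_p\Theta_p(S\cap B_p)$. The factors commute, and $\Theta(S_0)$ is the identity. Let $i_0\in B_{p_0}$. Since $g_{i_0}^{S_0}\neq0$, fact (c) gives a point $(v_0,t_0)$ at which $\alpha_{p_0}^{S_0}$ is nonzero. Define
\[
c(i,S)=\frac{\big(\Theta(S)\alpha_p^S\big)(v_0,t_0)}{|S\cap B_p|}\qquad\text{for }i\in S\cap B_p .
\]
Then $c(i_0,S_0)\neq0$, and (a) gives (C1). For $j\in B_p\setminus S$, the operators $\Theta(S)$ and $\Theta(S+j)$ differ only in their $p$th factor. So (a) and (\ref{eq:theta}) give
\[
c(j,S+j)=-\frac{\big(\Theta(S)\beta_p^S\big)(v_0,t_0)}{|B_p\setminus S|}.
\]
Applying $\Theta(S)$ to (\ref{eq:zero}) and evaluating at $(v_0,t_0)$ now gives (C2). Finally, suppose that $i\in S\cap B_p$ and $(i,S)\notin\supp\psi$. Then $g_i^S=0$, so $\alpha_p^S=0$ by (a), and $c(i,S)=0$.
\end{proof}

Lemma \ref{lem3} does not produce a balanced circulation, even when $\psi$ satisfies \MBU; Remark \ref{rem2} shows that this is impossible in general. The next lemma closes the gap for supports in $F_1$.

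\begin{lemma}\label{lem4}
Suppose that $b_p\ge2$ for all $p$. If a transfer rule $\psi$ satisfies \MBU\ and $\supp\psi\subseteq F_1$, then $\psi$ is additive.
\end{lemma}

\begin{proof}
In Steps 1 and 2, fix $p$, and let $X$ and $A$ range over the subsets of $B_p$ and $N\setminus B_p$, respectively. Let $\bar A$ be the smallest whole coalition containing $A$. Put
\begin{align*}
Y&=\{y\in V:\ y(X\cup A)=y(X\cup\bar A)\text{ for all }X,A\},\\
Z&=\{z\in V:\ z(X\cup A)=0\text{ whenever $A$ is whole}\}.
\end{align*}
Then $V=Y\oplus Z$, and the $Z$-component of $v$ is $v^p(X\cup A)=v(X\cup A)-v(X\cup\bar A)$. Let
\[
\xi^p(v)=\big(v(B_p\cup A)-v(A)\big)_{A\text{ whole}} .
\]
This linear map vanishes on $Z$.

\textbf{Step 1.} \emph{If $y\in Y$ and $\xi^p(y)=0$, then $\Psi_p(v+y)=\Psi_p(v)$ for all $v$.}

Write $y=y'+y''$ with $y'(X\cup A)=y(A)$. The members of $B_p$ are null in $y'$, so adding $y'$ does not change $\Psi_p$. The game $y''$ lies in $Y$ and vanishes when $X\in\{\emptyset,B_p\}$. Let $j\notin B_p$ and $(j,S)\in F_1$. If $(j,S)\in F_0$, then $y''(S)=y''(S-j)=0$. If $(j,S)$ is completing, then $S$ and $S-j$ meet the same unions, since $|B(j)|\ge2$, and so $y''(S)=y''(S-j)$. Hence adding $y''$ changes no payoff outside $B_p$. As the payoffs sum to zero, it does not change $\Psi_p$.

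\textbf{Step 2.} \emph{There is an additive function $h_p$ such that}
\begin{equation}\label{eq:split}
\Psi_p(v)=h_p(\xi^p(v))+\Psi_p(v^p)\qquad\text{for all }v\in V.
\end{equation}

By Step 1, there is a function $H$ with $\Psi_p(y+z)=H(\xi^p(y),z)$ for $y\in Y$ and $z\in Z$. For each $i\in B_p$ take any vector $x_i$ indexed by the whole sets $A$, and let $y(X\cup A)=\sum_{i\in X}x_i(\bar A)$. Then $\xi^p(y)=\sum_ix_i$. The marginal contributions of $i$ in $y+z$ at positions in $F_1$ are determined by $x_i$ and by
\[
z_i=\big(\Delta_iz(B_p\cup A)\big)_{A\text{ not whole}} .
\]
So $\psi_i(y+z)=f_i(x_i,z_i)$ for some function $f_i$, and
\begin{equation}\label{eq:pex}
H\Big(\sum_{i\in B_p}x_i,\,z\Big)=\sum_{i\in B_p}f_i(x_i,z_i).
\end{equation}
In particular, $H(x,z)-H(0,z)=f_i(x,z_i)-f_i(0,z_i)$ for every $i\in B_p$.

Take distinct $i,j\in B_p$. The difference $H(x,z)-H(0,z)$ depends on $z$ only through $z_i$, and also only through $z_j$. The vectors $z_i$ and $z_j$ can be prescribed independently, by choosing the numbers $z((B_p-i)\cup A)$ and $z((B_p-j)\cup A)$. So the difference does not depend on $z$; call it $h_p(x)$. Using only $x_i$ and $x_j$ in (\ref{eq:pex}) gives $h_p(x_i+x_j)=h_p(x_i)+h_p(x_j)$. Since $H(0,z)=\Psi_p(z)$, we obtain (\ref{eq:split}).

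\textbf{Step 3.} \emph{The rule $\psi$ is additive.}

For $p\in M$ and $i\in B_p$, define
\[
\eta_i(v)=\big(\Delta_iv(B_p\cup A)\big)_{A\subseteq N\setminus B_p\text{ whole}},\qquad
G_i(v)=\psi_i(v^p)+\frac{h_p(\eta_i(v))}{b_p}.
\]
These functions have three properties.
\begin{itemize}
\item[(a)] $G_i(v)$ depends only on the marginal contributions of $i$ in $v$ at completing positions. Indeed, in $v^p$ her contributions vanish on $F_0$, and $\Delta_iv^p(B_p\cup A)=\Delta_iv(B_p\cup A)-\Delta_iv(B_p\cup\bar A)$.
\item[(b)] $\Psi_p-\sum_{i\in B_p}G_i$ is additive, by (\ref{eq:split}). Hence $\sum_{i\in N}G_i$ is additive.
\item[(c)] If all members of $B_p$ are necessary in $v$, then $G_i(v)=\Psi_p(v)/b_p$. Indeed, they are then necessary in $v^p$ as well, and $\eta_i(v)=\xi^p(v)$, so \SWU\ and (\ref{eq:split}) apply.
\end{itemize}
For $R\subseteq M$, let $V_R$ be the subspace of games in which all members of $Q(R)$ are necessary. We show by downward induction on $|R|$ that every $G_i$ is additive on $V_R$.

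Let $i\in B_p$ with $p\notin R$; for $R=M$ there is no such player. For $v\in V_R$, define $w(S)=\Delta_iv(S)$ if $B_p\subseteq S$, and $w(S)=0$ otherwise. The map $v\mapsto w$ is linear from $V_R$ to $V_{R+p}$, and $G_i(v)=G_i(w)$ by (a). By the induction hypothesis, $G_i$ is additive on $V_R$.

By (b), the sum $G=\sum_{j\in Q(R)}G_j$ is then additive on $V_R$. The unions indexed by $R$ are highly mutually dependent in every game of $V_R$. So (c) and \MBU\ give $G_i=G/(|R|b_p)$ on $V_R$ for $i\in B_p$ with $p\in R$. This completes the induction.

Taking $R=\emptyset$ shows that every $G_i$ is additive on $V$. By (b), so is every $\Psi_p$. By (\ref{eq:young}) with $J=B_p$, so is every $\psi_i$.
\end{proof}

Let $L$ be the space of circulations, $L_1$ the subspace of those with support in $F_1$, and $L_b$ the subspace of balanced circulations.

\begin{lemma}\label{lem5}
$L=L_1+L_b$, and $\dim L_b=D$, where $D$ is given by {\rm(\ref{eq:D})}.
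\end{lemma}

\begin{proof}
The functions satisfying (C1) form a space of dimension $\sum_pb_p2^{n-b_p}$. A combination of the $2^n$ equations (C2), with coefficients $w(S)$, is trivial on this space if and only if $\sum_{(i,S)}c(i,S)\Delta_iw(S)=0$ for all $c$ in it. This says that, for every $p$ and $A\subseteq N\setminus B_p$, the mean of $w(X\cup A)$ over the $k$-subsets $X$ of $B_p$ does not depend on $k$.

Identify $V$ with $\bigotimes_p\mathbb R^{2^{B_p}}$. The condition becomes $w\in\bigotimes_pW_p$, where $W_p$ consists of the functions on $2^{B_p}$ whose $b_p+1$ means are equal. Since $\dim W_p=2^{b_p}-b_p$,
\begin{equation}\label{eq:dimL}
\dim L=\sum_pb_p2^{n-b_p}-2^n+\prod_p(2^{b_p}-b_p).
\end{equation}

At a coalition containing $f\ge1$ unions, (C3) amounts to $f-1$ equations, which compare the first of these unions with each of the others. Their total number is
\begin{equation}\label{eq:ties}
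\sum_p2^{n-b_p}-\Big(2^n-\prod_p(2^{b_p}-1)\Big).
\end{equation}
For the equation that compares $B_p$ and $B_q$ at $S$, define $c$ by
\[
c(i,S)=b_q,\quad c(j,S)=-b_p,\quad c(i,S-j)=-1,\quad c(j,S-i)=1\qquad(i\in B_p,\ j\in B_q),
\]
and by zero elsewhere. Then $c\in L_1$. The vector $\big(\sum_{i\in B_r}c(i,S)\big)_{r:\,B_r\subseteq S}$ equals $b_pb_q(\varepsilon_p-\varepsilon_q)$, and all other nonzero entries of $c$ are at smaller coalitions. Working from large coalitions to small ones, we can therefore combine these circulations so that the differences between the two sides of the equations (C3) take any prescribed values. Hence $L=L_1+L_b$, and the equations are independent on $L$. Subtracting (\ref{eq:ties}) from (\ref{eq:dimL}) gives $D$.
\end{proof}

A \emph{grid flow} is a real function on the edges of $\Gamma$ whose sum over the edges entering any vertex equals its sum over the edges leaving that vertex. Its support is a union of cycles, where cycles are taken without regard to orientation. It is \emph{balanced} if it takes equal values on completing edges with the same head.

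\begin{lemma}\label{lem6}
Let $F$ be an anonymous family.

{\rm(i)} If $F$ supports a nonzero balanced grid flow, then it supports a nonzero balanced circulation.

{\rm(ii)} If $c$ is a circulation with support in $F$ and $c(i_0,S_0)\ne0$, then $F$ supports a grid flow that is nonzero on the type of $(i_0,S_0)$. It can be taken balanced if $c$ is balanced.
\end{lemma}

\begin{proof}
There are $\mu(s)=\prod_p\binom{b_p}{s_p}$ coalitions with profile $s$. The number of positions of type $e=(s-\varepsilon_p,s)$ is
\begin{equation}\label{eq:size}
|e|=s_p\,\mu(s)=(b_p-s_p+1)\,\mu(s-\varepsilon_p).
\end{equation}
For (i), given a grid flow $\gamma$, let $c$ equal $\gamma(e)/|e|$ on the positions of type $e$. For (ii), choose in each $B_p$ a maximal chain through $S_0\cap B_p$, and let $S(s)$ be the coalition with profile $s$ built from these chains. Put $\gamma(e)=|e|\,c(i,S(s))$ for $e=(s-\varepsilon_p,s)$ and any $i\in S(s)\cap B_p$.

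In both cases, by (C1) and (\ref{eq:size}), conservation and balance of $\gamma$ at $s$ are the equations (C2) and (C3) multiplied by $\mu(s)$. These equations are taken at any coalition with profile $s$ in (i), and at $S(s)$ in (ii).
\end{proof}

\subsection{Bounds and axiomatizations}

We first allow arbitrary families.

\begin{theorem}\label{thm1}
Let $D$ be given by {\rm(\ref{eq:D})}.

{\rm(i)} Every sufficient family omits at least $D$ positions. More precisely, if $F\supseteq F_0$ and $|\Omega\setminus F|<D$, then some linear value other than the Owen value satisfies \EFF, \SWU, \MBU, \MF\ and the null player property.

{\rm(ii)} If no union is a singleton, there is a family $F$ with $|\Omega\setminus F|=D$ such that the Owen value is the unique value satisfying \EFF, \SWU, \MBU\ and \MF.
\end{theorem}

\begin{proof}
{\em Lower bound}. By Lemma \ref{lem5}, some nonzero $c\in L_b$ vanishes on $\Omega\setminus F$. By Lemma \ref{lem2}(i), the value $Ow+\psi^c$ has the stated properties.

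{\em Existence}. Regard each position as a linear functional on $L$, by evaluation. The positions in $\Omega\setminus F_1$ have common kernel $L_1$. Among them choose a set $P_1$ of $\dim L-\dim L_1$ positions with the same common kernel. On $L_1\cap L_b$, the positions in $F_1\setminus F_0$ have common kernel $\{0\}$, by Lemma \ref{lem2}(iii). Among them choose a set $P_2$ of $\dim(L_1\cap L_b)$ positions with this property. Let $F=\Omega\setminus(P_1\cup P_2)$. By Lemma \ref{lem5},
\[
|P_1|+|P_2|=\dim(L_1+L_b)-\dim L_1+\dim(L_1\cap L_b)=\dim L_b=D .
\]
Since $F\supseteq F_0$, the Owen value satisfies the four axioms.

{\em Uniqueness}. Let $\psi$ be a transfer rule that satisfies \MBU\ and has support in $F$. By Lemma \ref{lem3}, some circulation has the same support. This circulation vanishes on $P_1$, so it lies in $L_1$. Thus $\supp\psi\subseteq F_1$, and $\psi$ is additive by Lemma \ref{lem4}. If $\psi\neq0$, Lemma \ref{lem2}(ii) gives a nonzero element of $L_1\cap L_b$ that vanishes on $P_2$. This contradicts the choice of $P_2$. So $\psi=0$, and Observation \ref{ob2} applies.
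\end{proof}

We turn to anonymous families, and begin by describing an optimal one. Suppose that $b_p\ge2$ for all $p$. Call a vertex $t$ of $\Gamma$ a \emph{top} if $t_p\ne b_p-1$ for all $p$, and put $R(t)=\{p:t_p=b_p\}$. The \emph{cube} of $t$ consists of the vertices $t-\sum_{p\in R}\varepsilon_p$ with $R\subseteq R(t)$ and the edges between them. The cubes are the components of the graph formed by all vertices and the completing edges. A coordinate $t_p$ is \emph{middle} if $1\le t_p\le b_p-2$. The tops without middle coordinates are the $2^m$ \emph{corners} of $\Gamma$.

The family $F^*$ is obtained from $F_1$ by two changes.
\begin{itemize}
\item For each top $t$ with at least two middle coordinates, add the edge $(t-\varepsilon_p,t)$, where $p$ is the index of its first middle coordinate.
\item For each corner $t\neq0$, with $r=\min R(t)$, remove the edges $(t-\varepsilon_p-\varepsilon_r,\ t-\varepsilon_p)$ for all $p\in R(t)-r$.
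\end{itemize}
An endpoint $s$ of an edge of $F_0$ has $0<s_p<b_p$ for at most one $p$. Hence no removed edge lies in $F_0$, and $F^*\supseteq F_0$.

\begin{theorem}\label{thm2}
Let $K$ be given by {\rm(\ref{eq:K})}.

{\rm(i)} Every sufficient anonymous family contains at most $K$ types.

{\rm(ii)} If no union is a singleton, then $F^*$ contains exactly $K$ types, and the Owen value is the unique value satisfying \EFF, \SWU, \MBU\ and \MAR$_{F^*}$.
\end{theorem}

\begin{proof}
{\em Upper bound}. The grid has $\nu=\prod_p(b_p+1)$ vertices and $\kappa=\sum_p\prod_{q\ne p}(b_q+1)$ completing edges. These edges have $\nu-\prod_pb_p$ distinct heads. Conservation is expressed by $\nu-1$ linear equations, and balance by $\kappa-\nu+\prod_pb_p$ more, which makes $K$ in all. So a family with more than $K$ types supports a nonzero balanced grid flow. By Lemmas \ref{lem6}(i) and \ref{lem2}(i), it is not sufficient.

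{\em Existence}. The Owen value satisfies the axioms because $F^*\supseteq F_0$. The family $F_1$ has $\kappa+2^{m-1}(n-m)$ edges. There are $\prod_pb_p$ tops, of which $2^m$ have no middle coordinate and $2^{m-1}(n-2m)$ have exactly one. Each of the others adds one edge. The number of removed edges is $\sum_{\emptyset\ne R\subseteq M}(|R|-1)=m2^{m-1}-2^m+1$. Therefore $F^*$ has $\kappa+\prod_pb_p-1=K$ edges.

{\em Uniqueness}. We first show that every grid flow supported in $F^*$ vanishes on the added edges. A cube whose top has at least two middle coordinates meets no edge of $F_0$. It is joined to the rest of $F^*$ only by its own added edge and by the added edges of larger tops. The net flow into any set of vertices is zero, so the claim follows by downward induction on the top.

Let $\psi$ be a transfer rule that satisfies \MBU\ and has support in $F^*$. By Lemmas \ref{lem3} and \ref{lem6}(ii), $\supp\psi\subseteq F^*\cap F_1$. So $\psi$ is additive by Lemma \ref{lem4}. Suppose that $\psi\ne0$. By Lemmas \ref{lem2}(ii) and \ref{lem6}(ii), $F^*\cap F_1$ supports a nonzero balanced grid flow $\gamma$.

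Fix a top $t$ with $R(t)\ne\emptyset$. Let $\gamma'$ agree with $\gamma$ on those edges of its cube that are not in $F_0$, and vanish elsewhere. Then $\gamma'$ is conserved at every vertex of the cube that meets no edge of $F_0$. We check that there is at most one vertex at which conservation can fail.

\textbf{Case 1.} The top $t$ has a middle coordinate. Then $t$ is the only vertex of the cube that can meet $F_0$.

\textbf{Case 2.} The top $t$ is a corner. Let $r=\min R(t)$. The vertices of the cube that meet $F_0$ are $t$ and the vertices $t-\varepsilon_p$ with $p\in R(t)$. The edges between them lie in $F_0$. For $p\neq r$, one of the completing edges entering $t-\varepsilon_p$ has been removed, so $\gamma$ vanishes on all of them by balance. Thus $\gamma'$ vanishes on all edges at $t$ and at $t-\varepsilon_p$ for $p\ne r$. Only $t-\varepsilon_r$ remains.

The net inflows at all vertices sum to zero, so in both cases $\gamma'$ is conserved everywhere. Suppose that $\gamma'\neq0$, and let $s$ be a maximal head of an edge in its support. A completing edge lies in $F_0$ exactly when its head is a corner. Hence $\gamma'$ agrees with $\gamma$ on all completing edges entering $s$, and by balance it has the same nonzero value on each. It vanishes on the edges leaving $s$, which contradicts conservation.

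So $\gamma'=0$ for every cube, and $\gamma$ is supported in $F_0$. This contradicts Lemmas \ref{lem6}(i) and \ref{lem2}(iii). Hence $\psi=0$.
\end{proof}

Types contain different numbers of positions, so we also estimate the share of positions that an anonymous axiom can keep.

\begin{corollary}\label{cor1}
Suppose that there are $m\ge2$ unions, each of size $b\ge2$. Let $\rho$ be the maximum of $|F|/|\Omega|$ over sufficient anonymous families $F\subseteq\Omega$. Then
\[
\frac13\Big(\frac1m+\frac1{2^b}\Big)\le\rho\le2\Big(\frac1m+\frac1{2^b}\Big).
\]
\end{corollary}

\begin{proof}
The completing positions form a fraction $2^{1-b}$ of $\Omega$. A cycle of non-completing edges carries a nonzero balanced grid flow, so the non-completing edges of a sufficient anonymous family form a forest. The edges of a forest can be assigned distinct endpoints. By (\ref{eq:size}), they contain at most $b\sum_s\mu(s)=b2^n=2|\Omega|/m$ positions. This proves the upper bound.

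Each edge $(t-\varepsilon_p-\varepsilon_r,t-\varepsilon_p)$ removed in forming $F^*$ can be paired with the retained edge $(t-\varepsilon_p-\varepsilon_r,t-\varepsilon_r)$. Both contain $b^2$ positions. So $F^*$ keeps at least half of the completing positions, and $\rho\ge2^{-b}$.

Next, add to $F_0$ all non-completing edges of direction $1$. The new edges form disjoint paths, each of which can meet $F_0$ only at its vertex with $s_1=0$. So they lie on no cycle. By Lemmas \ref{lem3} and \ref{lem6}(ii) and Theorem A, this family is sufficient. Hence $\rho\ge(1-2^{1-b})/m\ge1/(2m)$. The two estimates together give the lower bound.
\end{proof}

For two unions, $\Gamma$ is a rectangle and $F_0$ is its boundary. For any family $F$, let $\Gamma(F)$ be the set of edges all of whose positions belong to $F$.

\begin{theorem}\label{thm3}
Let $m=2$ and $F\supseteq F_0$. The Owen value is the unique value satisfying \EFF, \SWU, \MBU\ and \MF\ if and only if the boundary of the rectangle is the only cycle in $\Gamma(F)$.
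\end{theorem}

\begin{proof}
{\em Necessity}. If there is a second cycle, the grid flows supported in $\Gamma(F)$ form a space of dimension at least two. Balance is a single equation, at the vertex $(b_1,b_2)$. So $\Gamma(F)$ supports a nonzero balanced grid flow, and Lemmas \ref{lem6}(i) and \ref{lem2}(i) give a second value.

{\em Sufficiency}. Let $\psi$ be a transfer rule that satisfies \MBU\ and has support in $F$. By Lemma \ref{lem1}(ii), the function $\Psi_1=-\Psi_2$ is invariant under the permutations of $B_1$ and under those of $B_2$. By (\ref{eq:young}), each $\psi_i$ is then invariant under the permutations of the union that does not contain $i$. Together with Lemma \ref{lem1}(ii), this shows that $\supp\psi$ is anonymous, so it lies in $\Gamma(F)$. By Lemmas \ref{lem3} and \ref{lem6}(ii), each of its edges lies on a cycle of $\Gamma(F)$. Hence $\supp\psi\subseteq F_0$, and $\psi=0$ by Theorem A.
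\end{proof}

For $m=2$ we have $D=b_1b_2-1$. To attain this number, extend the boundary to a connected spanning subgraph of $\Gamma$ with no other cycle, and omit one position from each of the $b_1b_2-1$ remaining edges.

\subsection{The role of singletons and of additivity}

Both examples below use the following construction. Take two unions $B_p$ and $B_q$. For $i\in B_p$ and $j\in B_q$, let $h_{ij}(v)$ be a product of numbers $\Delta_i\Delta_jv(S)$ with $i,j\in S$, given by a formula that treats the members of $B_p$ alike and the members of $B_q$ alike. Let each $j$ pay $h_{ij}(v)$ to each $i$. This defines a transfer rule. A factor at $S$ uses only the positions $(i,S)$, $(i,S-j)$, $(j,S)$ and $(j,S-i)$.

By (\ref{eq:div}) and Observation \ref{ob1}, that factor vanishes if $B_p$ or $B_q$ belongs to a pair of highly mutually dependent unions that are not both contained in $S$. So the rule satisfies \MBU\ provided that, for each pair of unions involving $B_p$ or $B_q$, some factor has a coalition $S$ that does not contain the pair.

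\begin{remark}\label{rem1}
Singletons cannot simply be allowed in Theorems \ref{thm1}(ii) and \ref{thm2}(ii). Let $B_1=\{1,2\}$, and let the remaining $z\ge2$ players be singletons, forming a set $J$. Then $D=2^z-1$, and $\Gamma$ has exactly $K+2^z-1$ edges. We show that a sufficient family $F$ omits positions of at least $z2^{z-2}$ different types. This exceeds $2^z-1$ for $z\ge4$, by a factor that grows without bound.

For $j\in J$, let $\mathcal Y_j$ be the collection of sets $Y\subseteq J-j$ such that $(j,Y+j+1)$ and $(j,Y+j+2)$ both belong to $F$. Suppose that $|\mathcal Y_j|>2^{z-2}$. Then no player belongs to all members of $\mathcal Y_j$. Hence the payments
\[
h_{ij}(v)=\prod_{Y\in\mathcal Y_j}\Delta_i\Delta_jv(Y+i+j)\qquad(i\in B_1)
\]
define a transfer rule that satisfies \MBU. Each position it uses lies in $F_0$ or is one of those in the definition of $\mathcal Y_j$. The rule is nonzero at $u_{\{1,j\}}$, a contradiction. So for each $j$, at least $2^{z-2}$ of the $2^{z-1}$ sets $Y$ lie outside $\mathcal Y_j$, and different pairs $(j,Y)$ give different types.
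\end{remark}

\begin{remark}\label{rem2}
For two unions, the proof of Theorem \ref{thm3} shows that uniqueness among linear values implies uniqueness among all values. For every coalition structure with $m\ge3$ and no singletons, even uniqueness among additive values does not imply it.

Let $a=(b_1,1,b_3,0,\dots,0)$ and $a'=(b_1,b_2,1,0,\dots,0)$. Let $F$ consist of $F_0$ and the edges of the two unit squares in directions $1$ and $2$ whose largest vertices are $a$ and $a'$. Consider a balanced grid flow supported in $F$. It vanishes on $(a-\varepsilon_1,a)$, because $(a-\varepsilon_3,a)\notin F$. By conservation at $a-\varepsilon_1$, it also vanishes on the only other edge of the first square outside $F_0$. The second square meets the rest of $F$ only at $a'$. So the values on its two edges entering $a'$ are opposite, and they are equal by balance. Thus the flow is supported in $F_0$. By Lemmas \ref{lem2} and \ref{lem6}, the Owen value is the only additive value satisfying \EFF, \SWU, \MBU\ and \MF.

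Now fix $k\in B_3$. The payments
\[
h_{ij}(v)=\Delta_i\Delta_jv\big(B_1\cup\{j\}\cup B_3\big)\cdot\Delta_i\Delta_jv\big(B_1\cup B_2\cup\{k\}\big)\qquad(i\in B_1,\ j\in B_2)
\]
define a transfer rule with support in $F$. It satisfies \MBU, since $B_1$ is the only union contained in both coalitions, and it is nonzero at $u_{\{i,j\}}$. Hence $F$ is not sufficient.
\end{remark}

\section{Conclusions}\label{section4}

Requiring equal payoffs only for highly mutually dependent unions has a price in terms of marginality. When no union is a singleton, the price is exactly $D$ omitted marginal contributions, and an anonymous axiom can keep exactly $K$ types. The impossibility statements hold for every coalition structure, even if linearity and the null player property are added. The matching characterizations need neither.

Two questions remain open for three or more unions. One is to find the exact bounds in the presence of singletons, where Remark \ref{rem1} shows that the answer can be different. The other is to describe all sufficient families. By Remark \ref{rem2}, the absence of nonzero balanced circulations is not the right criterion.

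\end{document}
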